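\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\zero}{\mathbf{0}}

\title{A Short Proof of the Semi-norm Theorem\\ for Pricing Private Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy answers to linear queries can be rescaled and added, so a seller of such answers must price them consistently. Li, Li, Miklau and Suciu showed that charging $f^2(\q)/v$ for the query $\q$ with variance $v$ is arbitrage-free exactly when $f$ is a semi-norm.

We give a simpler, self-contained proof of this theorem. Rescaling creates no arbitrage iff $f$ is homogeneous, and adding creates no arbitrage iff $f$ satisfies the triangle inequality. The second statement carries the content of the theorem, and both of its directions follow from one reversible calculation, based on completing a square. The proof needs no normal form for the buyer's derivations, does not invoke the Cauchy--Schwarz inequality, and covers zero and infinite variances.
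\end{abstract}

\section{Introduction}
\label{sec:intro}

A market for private data can offer the same statistic at many levels of accuracy, with the noisier versions sold at a discount. The discounts must be chosen with care, because a buyer may assemble an expensive answer from cheap ones. Prices that never reward him for doing so are called \emph{arbitrage-free}.

Li, Li, Miklau and Suciu~\cite{LLMS} formalized this requirement for linear queries. Their main theorem \cite[Theorem~15]{LLMS} identifies the arbitrage-free prices that are inversely proportional to the variance: the numerator must be the square of a semi-norm. Their price functions and their payments to data owners are built from this family.

The original proof treats the two directions by different methods. For necessity, it tests the price on specially chosen variances. For sufficiency, it puts every derivation available to the buyer into a normal form \cite[Prop.~9]{LLMS}, and then estimates the cost of that form by the Cauchy--Schwarz inequality. Two observations let us replace these three steps with one calculation.

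\medskip
\textbf{Rules and Axioms.} If no single step of a derivation saves money, then neither does the whole derivation. Only two kinds of step need attention, rescaling and adding. Each corresponds to exactly one of the two semi-norm axioms, so coefficients and sums never have to be handled together.

\textbf{Price and Variance.} The price is a supremum of functions that are affine in the variance. When the price of a sum is written this way, the variances of the summands separate, and can be eliminated one by one. What remains is the triangle inequality. Every step is an equivalence, so there is no converse left to prove.

\medskip
Sect.~\ref{sec:basic} recalls the definitions, and Sect.~\ref{sec:pricing} contains the entire proof. We compare it with the original in Sect.~\ref{sec:discussion}, credit related work in Sect.~\ref{sec:related}, and close in Sect.~\ref{sec:conclusions}.

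\section{Basic Concepts}
\label{sec:basic}

This section recalls the model of~\cite{LLMS}. A database is a vector $\mathbf{x}\in\R^n$. A \emph{query} is a pair $\Q=(\q,v)$ with $\q\in\R^n$ and $v\in[0,\infty]$; it requests an unbiased estimate of $\q\cdot\mathbf{x}$ with variance at most $v$. A \emph{price function} assigns to each query a price $\pi(\Q)\in[0,\infty]$. Separate purchases receive independent noise, which lets the buyer derive new answers as follows.

\begin{definition}[Determinacy]
\label{def:det}
We write $\bS\to\Q$, for a finite multi-set of queries $\bS$ and a query $\Q$, if this can be derived by the rules below.
\begin{description}
\item[Summation] $\{(\q_1,v_1),\ldots,(\q_k,v_k)\}\to(\sum_i\q_i,\sum_i v_i)$, for $k\ge1$.\footnote{The empty sum $\emptyset\to(\zero,0)$ is also used in~\cite{LLMS}. Admitting it does not affect Theorem~\ref{thm:main}: necessity is proved without it, and a semi-norm gives $\pi(\zero,0)=0$.}
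\item[Scalar multiplication] $\{(\q,v)\}\to(c\q,c^2v)$, for $c\in\R$.
\item[Relaxation] $\{(\q,v)\}\to(\q,v')$, for $v'\ge v$.
\item[Transitivity] From $\bS_i\to\Q_i$ for $i=1,\ldots,k$ and $\{\Q_1,\ldots,\Q_k\}\to\Q$, infer $\biguplus_i\bS_i\to\Q$, where the union adds multiplicities.
\end{description}
\end{definition}

\begin{definition}[Arbitrage-free]
We call $\pi$ \emph{arbitrage-free} if, whenever $\bS\to\Q$,
\begin{equation}
\label{eq:af}
\pi(\Q)\le\sum_{\Q'\in\bS}\pi(\Q').
\end{equation}
\end{definition}

A function $f:\R^n\to[0,\infty)$ is a \emph{semi-norm} if it is \emph{homogeneous}, $f(c\q)=|c|f(\q)$, and satisfies the \emph{triangle inequality}, $f(\sum_i\q_i)\le\sum_i f(\q_i)$. At the extreme variances we use the usual conventions: $0/0=0$, $0\cdot\infty=0$, $a/\infty=0$, and $a/0=\infty$ for $a>0$.

\section{Pricing Queries}
\label{sec:pricing}

In this section we prove the theorem. The only tool is the following inequality, for real numbers $a,v\ge0$ and $t>0$:
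\[
2ta\le a^2/v+t^2v,\qquad\text{with equality when } a=tv.
\]
For $v>0$ the two sides differ by $(a-tv)^2/v$, and for $v=0$ the claim is immediate. We can reach equality by choosing either $t$ or $v$:
\begin{align}
a^2/v&=\sup_{t>0}\,(2ta-t^2v), \label{eq:sup}\\
2ta&=\min_{v\ge0}\,(a^2/v+t^2v). \label{eq:min}
\end{align}
In Eq.~\eqref{eq:min} take $v=a/t$. In Eq.~\eqref{eq:sup} take $t=a/v$, unless $a=0$ (both sides are $0$) or $a>0=v$ (both sides are $\infty$).

\begin{theorem}[Li, Li, Miklau and Suciu]
\label{thm:main}
Let $f:\R^n\to[0,\infty)$ be any function.\footnote{As in~\cite{LLMS}, $f(\q)$ is the non-negative square root of $\pi(\q,1)$. No regularity is assumed.} The price function $\pi(\q,v)=f^2(\q)/v$ is arbitrage-free iff $f$ is a semi-norm.
\end{theorem}

\begin{proof}
Relaxation never raises the price, and Transitivity preserves Eq.~\eqref{eq:af}, since $\pi(\Q)\le\sum_i\pi(\Q_i)\le\sum_i\sum_{\Q'\in\bS_i}\pi(\Q')$. So $\pi$ is arbitrage-free iff all instances of the other two rules satisfy Eq.~\eqref{eq:af}.

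\medskip
\emph{Summation satisfies Eq.~\eqref{eq:af} iff $f$ satisfies the triangle inequality.} Fix $\q_1,\ldots,\q_k$, and put $a_i=f(\q_i)$ and $a=f(\sum_i\q_i)$. A sum with infinite variance is free, so let the $v_i$ range over $[0,\infty)$. Then
\begin{align*}
&\frac{a^2}{\sum_i v_i}\le\sum_i\frac{a_i^2}{v_i}
  &&\text{for all } v_1,\ldots,v_k\\
\iff\quad&2ta\le\sum_i\Bigl(\frac{a_i^2}{v_i}+t^2v_i\Bigr)
  &&\text{for all } v_1,\ldots,v_k\text{ and } t>0
  &&\text{by Eq.~\eqref{eq:sup}}\\
\iff\quad&2ta\le\sum_i 2ta_i
  &&\text{for all } t>0
  &&\text{by Eq.~\eqref{eq:min},}
\end{align*}
and the last line says $a\le\sum_i a_i$.

\medskip
\emph{Scalar multiplication satisfies Eq.~\eqref{eq:af} iff $f$ is homogeneous.} At $v=1$, Eq.~\eqref{eq:af} reads $f^2(c\q)/c^2\le f^2(\q)$, that is, $f(c\q)\le|c|f(\q)$. This forces equality: for $c=0$ because $f\ge0$, and for $c\ne0$ by applying the same bound to $1/c$ and $c\q$. Conversely, if $f$ is homogeneous, the rule leaves the price unchanged when $c\neq0$, and yields a free query when $c=0$.
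\end{proof}

Neither of the two equivalences uses the other. Hence, when $f$ is not a semi-norm, the proof tells us exactly which operation the buyer can exploit.

\begin{example}
Let $\pi(\q,v)=\|\q\|_1/v$. Here $f=\sqrt{\|\cdot\|_1}$ satisfies the triangle inequality, so adding answers never saves money. But $f$ is not homogeneous, so rescaling does: $(2\q,4v)$ determines $(\q,v)$ and costs half as much.

The opposite happens for $n=2$ and $\pi(\q,v)=|q_1q_2|/v$. Now $f$ is homogeneous, so rescaling never saves money. But $((1,0),1)$ and $((0,1),1)$ are free, while their sum costs $1/2$.
\end{example}

\section{Discussion}
\label{sec:discussion}

We now spell out what has been simplified, and check that the argument applies to other formulations of the model.

\subsection{Comparison with the Original Proof}

The proof in~\cite{LLMS} is already short. It has four parts:
\begin{enumerate}
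\item homogeneity, obtained by rescaling with $c$ and $1/c$;
\item the triangle inequality, obtained from the variances $v_i=f(\q_i)$;
\item a separate proposition showing that every derivation of $(\q,v)$ yields coefficients $c_i$ with $\sum_i c_i\q_i=\q$ and $\sum_i c_i^2v_i\le v$;
\item an estimate for such combinations, using Cauchy--Schwarz and both semi-norm axioms.
\end{enumerate}
We keep the first part. The third is replaced by the remark that Transitivity chains two inequalities. The second and fourth are replaced by the three-line display, and the variances $v_i=f(\q_i)$ no longer have to be guessed: they are the minimizers in Eq.~\eqref{eq:min} at $t=1$. The original calculations also divide by $f(\q_1)+f(\q_2)$ and by $\sum_i c_i^2v_i$, either of which may be zero. Here those cases are already included in Eqs.~\eqref{eq:sup} and~\eqref{eq:min}.

Some inequality is unavoidable. For $n=1$ and $f(q)=|q|$, the theorem implies $(\sum_i a_i)^2/\sum_i v_i\le\sum_i a_i^2/v_i$, a standard form of Cauchy--Schwarz. Every proof must therefore assume this inequality or establish it. Ours establishes it in the same three lines that prove the rest.

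\subsection{Other Formulations}

Arbitrage is sometimes defined directly by linear combinations \cite[Def.~5]{ZCY}: Eq.~\eqref{eq:af} is required whenever $\sum_i c_i\q_i=\q$ and $\sum_i c_i^2v_i\le v$. Our proof covers this definition, still without a normal form. For sufficiency, such a combination consists of rescalings, a summation and a relaxation. For necessity, we used only single rescalings and summations, which are linear combinations.

One may also restrict the market to variances $0<v<\infty$. Sufficiency is inherited from Theorem~\ref{thm:main}. For necessity, replace the minimum in Eq.~\eqref{eq:min} by the infimum over $v>0$, which has the same value, and obtain $f(\zero)=0$ from $f(2\cdot\zero)=2f(\zero)$. In particular, necessity does not depend on our conventions at $v=0$ and $v=\infty$.

\section{Related Work}
\label{sec:related}

The model and Theorem~\ref{thm:main} are due to Li, Li, Miklau and Suciu~\cite{LLMS}, as is the argument for homogeneity. Their proof is the simplest earlier one that we know of; our numbering and comparison refer to its arXiv version. They extended the arbitrage-free pricing of exact answers by Koutris et al.~\cite{KUBHS}. Pei~\cite{Pei} surveys the area, including the semi-norm prices.

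Later work characterizes arbitrage-freeness in other markets by monotonicity and subadditivity. Deep and Koutris~\cite{DK} do so for deterministic queries, and Chen, Koutris and Kumar~\cite{CKK} for a fixed model sold with Gaussian noise. Wu et al.~\cite{WJFLR} unify these conditions through the Blackwell order. Checking one rule at a time is in the same spirit, although those characterizations do not describe how the price depends on a linear query $\q$. Zheng, Cao and Yoshikawa~\cite{ZCY} use semi-norms in a sufficient condition for arbitrage-freeness under personalized differential privacy.

The scalar facts we use are classical. Eq.~\eqref{eq:min} is the inequality of arithmetic and geometric means. Eq.~\eqref{eq:sup} is the Legendre representation of $a^2/v$, familiar from the work of Benamou and Brenier on optimal transport~\cite{BB}. Read from bottom to top, our display is a version of the usual proof of Cauchy--Schwarz from a non-negative quadratic. In the language of convex analysis, $\pi$ is the perspective of $f^2$, and suprema and partial minimization are standard ways to transfer convexity \cite[Sect.~3.2]{BV}. Our contribution is to observe that the two formulas together make the Summation rule equivalent to the triangle inequality, and that this removes the rest of the original argument apart from homogeneity.

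\section{Conclusions}
\label{sec:conclusions}

We have proved the semi-norm theorem of~\cite{LLMS} in full, directly from the definitions. For prices $f^2(\q)/v$, the two axioms of a semi-norm are precisely the no-arbitrage conditions for the buyer's two operations, and completing one square is enough to see this.

\end{document}
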